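\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\slope}{\mathcal{Z}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal state estimation of strongly disordered media:\\
exact asymptotics of the mean square error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The macroscopic density of a weakly interacting fluid driven through a strongly
disordered one-dimensional medium is described by a normalized $\alpha$-stable
subordinator, $0<\alpha<1$. A snapshot of marker particles carries information
on this profile. Pulkkinen showed that the best linear estimator recovers the
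relative resistance of an interval with a mean square error of order
$\gamma^{-1/2}$, where $\gamma$ is the marker density. In this paper, the
problem is solved without the restriction to linear estimators. For a fixed
interior interval and $\gamma\to\infty$, the smallest possible error is of order
$\gamma^{-2/(2+\alpha)}$. Its exact amplitude is an explicit integral times a
constant that depends on $\alpha$ only, and this constant is identified through
a mutual information rate. The maximum likelihood estimator has the same
exponent and a strictly larger amplitude. A correction to it attains the optimal
amplitude without knowledge of $\alpha$. Finally, the optimal estimator at known
$\alpha$ and any marker density is expressed as a ratio of two single integrals
of elementary functions.
\end{abstract}

\section{Introduction}

A stationary current through a disordered medium leaves an imprint of the
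disorder on the density of the fluid. If the local resistances have a heavy
tail, the density drops abruptly at bottlenecks of all sizes, and it remains
random on the macroscopic scale \cite{Pulkkinen:2007}. One can then try to read
the structure of the medium from the positions of marked particles.

This inverse problem was posed by Pulkkinen \cite{Pulkkinen:2009}. He computed
the best linear estimator and showed that its mean square error decays as the
inverse square root of the marker density. He also constructed the maximum
likelihood estimator, whose convergence was studied by simulation only. The
optimal nonlinear estimator was set aside as analytically intractable.

A linear estimator uses nothing but the mean and the covariance of the profile.
Here the covariance is that of a Brownian bridge, but the profile itself is
monotone and nearly flat around a typical point. We determine exactly how much
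can be gained from this structure at high marker densities. The exponent of the
error improves from $1/2$ to $2/(2+\alpha)$, where $\alpha\in(0,1)$ is the tail
index of the resistances. It thus also exceeds the exponent $2/3$ that
monotonicity alone guarantees in regression problems \cite{Zhang:2002}. We find
the amplitudes of the optimal error and of the maximum likelihood error, and
show that the optimum can be reached when $\alpha$ is unknown.

The main obstacle is a question of boundary conditions. A lower bound on the
error is obtained by revealing the true profile outside a small window. An upper
bound comes from estimators that see only markers. The two bounds agree if the
exact boundary values become useless as the window grows on the natural length
scale. We prove this by showing that they change the mutual information between
the profile and the data by a logarithmic amount at most.

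In the next section, we define the model and state the main result. We then
analyze a local scaling limit, apply it to the maximum likelihood and optimal
estimators, and close with a formula for the optimal estimator at finite marker
densities.

\section{Media estimation}

We work with the macroscopic model of \cite{Pulkkinen:2009}. The partial
resistance $R(x)$, $0\le x\le1$, is a stable subordinator with
$E\e^{-sR(x)}=\e^{-xs^\alpha}$ and $0<\alpha<1$. The reservoir densities
$\phi_\pm=\gamma\sigma_\pm$ are known, with $0\le\sigma_-<\sigma_+$. Put
$\Delta=\sigma_+-\sigma_-$ and
\begin{equation}
T=R(1),\qquad F(x)=\frac{R(x)}{T},\qquad
\lambda(x)=\sigma_-+\Delta F(x),\qquad \phi(x)=\gamma\lambda(x).
\end{equation}
Given $R$, the markers form a Poisson process of intensity $\phi$, and $N(x)$ is
their number in $[0,x]$. The task is to infer the relative resistance
$r=F(b)-F(a)$ of an interval $(a,b]$ from $N$. Any estimator of $\phi$ gives
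estimators of $F$ and $r$ through these relations, and we denote them by the
same decorations.

For the best linear estimator, it was shown in \cite{Pulkkinen:2009} that
\begin{equation}
\label{linear}
\sqrt\gamma\,E(\hat r_{\mathrm L}-r)^2\to
\frac{\sqrt{1-\alpha}}{2\Delta}
\left(\sqrt{\sigma_-+\Delta a}+\sqrt{\sigma_-+\Delta b}\right)
\end{equation}
as $\gamma\to\infty$. The smallest error among all estimators belongs to the
\emph{minimum mean square error} (MMSE) estimator $\hat\phi(x)=E[\phi(x)\mid N]$.
The \emph{maximum likelihood} (ML) estimator \cite{Boswell:1966,Pulkkinen:2009}
is non-decreasing, equals $\phi_-$ at $0$ and $\phi_+$ at $1$, and at an interior
point not occupied by a marker it can be written as
\begin{equation}
\label{MLE}
\hat\phi_\ML(x)=\phi_-\vee
\left(\sup_{0\le u<x}\ \inf_{x<v\le1}\frac{N(v)-N(u)}{v-u}\right)\wedge\phi_+ .
\end{equation}

Over a distance $h$, the profile $F$ typically changes by about $h^{1/\alpha}$,
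and counting the markers resolves it with accuracy $(\gamma h)^{-1/2}$.
Balancing the two leads us to define
\begin{equation}
\beta=\frac{2}{2+\alpha},\qquad \epsilon=\gamma^{-\beta/2},\qquad
h=\epsilon^\alpha ,
\end{equation}
so that $\gamma h\epsilon^2=1$ and $\alpha\beta=2(1-\beta)$. Near a point $x$,
these units of height and length get multiplied by the random factors
\begin{equation}
\label{kappa}
\kappa_x=\left(\frac{\lambda(x)}{\Delta^2T^\alpha}\right)^{\beta/2},\qquad
\ell_x=(\kappa_xT)^\alpha .
\end{equation}
In the resulting units, the data will be seen to converge to the process
\begin{equation}
\label{local}
Y(t)=\int_0^tS(s)\intd s+W(t),\qquad t\in\mathbb R .
\end{equation}
Here $S$ is a two-sided version of the subordinator $R$, with $S(0)=0$, and $W$
is an independent two-sided standard Brownian motion. The local level of the
density is unknown, so that $Y$ is observed only up to a linear function. In
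other words, one observes $Y^\circ(t)=Y(t)-tY(1)$. Let
\begin{equation}
\label{slope}
\slope(y)=\sup_{u>0}\ \inf_{v>0}\frac{y(v)-y(-u)}{u+v}.
\end{equation}
For a continuous path $y$, this is the classical max-min formula for the left
derivative at zero of its greatest convex minorant. We set
\begin{equation}
Z=\slope(Y),\qquad Z_*=Z-E[Z\mid Y^\circ],\qquad
c_\alpha=EZ_*^2,\qquad d_\alpha=EZ^2 .
\end{equation}
Finally, $J(L)$ is the mutual information, in natural units, between the
restrictions of $S$ and $Y$ to $[0,L]$.

\begin{theorem}
\label{main}
Fix $0<\alpha<1$, $0\le\sigma_-<\sigma_+$ and $0<a<b<1$. With
$H_x(u)=x(1+u\sigma_+)^\alpha+(1-x)(1+u\sigma_-)^\alpha$, let
\begin{equation}
\label{Q}
Q(x):=E\kappa_x^2=
\frac{\Gamma(1+\beta)}{\alpha\,\Gamma(1-\beta)\Gamma(2-\beta)\Delta^{2\beta}}
\int_0^\infty\frac{H_x'(u)}{u^\beta H_x(u)^{1+\beta}}\intd u .
\end{equation}
\begin{enumerate}
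\item[(i)] As $\gamma\to\infty$, the MMSE estimator satisfies
\begin{equation}
\label{optimal}
\gamma^{2/(2+\alpha)}E(\hat r-r)^2\to c_\alpha\,[Q(a)+Q(b)].
\end{equation}
Moreover, $(\hat r-r)/\epsilon$ converges in distribution to
$\kappa_bZ_*^b-\kappa_aZ_*^a$, where $Z_*^a$ and $Z_*^b$ are copies of $Z_*$,
independent of each other and of $R$.
\item[(ii)] The same holds for $\hat r_\ML$, with $d_\alpha$ and $Z$ in place of
$c_\alpha$ and $Z_*$.
\item[(iii)] There is an estimator, depending only on $N$, $\gamma$,
$\sigma_\pm$, $a$ and $b$, that satisfies \eqref{optimal} for every
$\alpha\in(0,1)$.
\item[(iv)] The constants obey
$0<c_\alpha<d_\alpha\le8\,\Gamma(1-\beta)/\Gamma(1-\alpha\beta)$, and for all
$L\ge1$,
\begin{equation}
\label{rate}
(L-1)c_\alpha-\log L\ \le\ \alpha\beta J(L)\ \le\
(L+1)c_\alpha+\beta\log(L+1).
\end{equation}
In particular, $c_\alpha=\alpha\beta\lim_{L\to\infty}J(L)/L$.
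\end{enumerate}
\end{theorem}

By \eqref{linear} and \eqref{optimal}, linear estimation loses a factor of order
$\gamma^{(2-\alpha)/(4+2\alpha)}$. The exponent in \eqref{optimal} is the one
suggested by Wright's theorem \cite{Wright:1981} for monotone regression
functions with local exponent $1/\alpha$. Cator \cite{Cator:2008} determined the
rate of the monotone least squares estimator at a general monotone function and
proved a two-point minimax bound that matches it up to a constant. His limit
laws, and those of Mallick, Sarkar and Kuchibhotla \cite{Mallick:2023}, assume
that the magnified increments approach a deterministic function. In the present
problem they stay random at every magnification. For L\'evy signals, MMSE
estimation from noisy samples has been studied in
\cite{Kamilov:2013,Amini:2013}, and the order of the coding complexity was found
in \cite{Aurzada:2009}. To our knowledge, the exact asymptotics of the optimal
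error has not been obtained before.

We shall use the following standard facts on $\xi=R(1)$ \cite{Sato.book}. It has
a bounded density, and
\begin{equation}
\label{stable}
P(\xi>y)\le2y^{-\alpha},\qquad
E\xi^p=\frac{\Gamma(1-p/\alpha)}{\Gamma(1-p)}\quad(p<\alpha).
\end{equation}
The tail bound follows from $(1-\e^{-1})P(\xi>y)\le E(1-\e^{-\xi/y})$. By the
moment formula, $Q(x)$ is finite. To evaluate it, put $U=\lambda(x)T$ and write
\[
\lambda(x)^\beta T^{-\alpha\beta}=U^\beta T^{\beta-2}
=\frac{1}{\Gamma(1-\beta)\Gamma(2-\beta)}
\int_0^\infty\!\!\int_0^\infty s^{-\beta}t^{1-\beta}U\e^{-sU-tT}\intd s\intd t .
\]
For $s=tu$, the independence of increments gives
$E\e^{-sU-tT}=\e^{-t^\alpha H_x(u)}$, and therefore
$EU\e^{-sU-tT}=t^{\alpha-1}H_x'(u)\e^{-t^\alpha H_x(u)}$. The remaining integral
over $t$ is
$\int_0^\infty t^{\alpha(1+\beta)-1}\e^{-t^\alpha H}\intd t
=\Gamma(1+\beta)/(\alpha H^{1+\beta})$, which yields \eqref{Q}.

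\subsection{Estimation in the scaling limit}

We begin with the local problem \eqref{local} and prove part (iv) of the theorem.
Note that $Y(t)/|t|\to\infty$ almost surely as $|t|\to\infty$. The functional
$\slope$ is conveniently handled by Groeneboom's switch relation
\cite{Groeneboom:1985}. If
\[
D(y,z)=\inf_{t>0}\,[y(t)-zt]-\inf_{t<0}\,[y(t)-zt],
\]
then it follows directly from \eqref{slope} that
\begin{equation}
\label{switch}
D(y,z)>0\ \Rightarrow\ \slope(y)\ge z,\qquad
D(y,z)<0\ \Rightarrow\ \slope(y)\le z .
\end{equation}

\begin{lemma}
\label{Zlemma}
Almost surely, $D(Y,z)>0$ for all rational $z<Z$ and $D(Y,z)<0$ for all rational
$z>Z$. The law of $Z$ is symmetric, and
$c_\alpha<d_\alpha\le8\,\Gamma(1-\beta)/\Gamma(1-\alpha\beta)$.
\end{lemma}

\begin{proof}
Given $S$, the two infima in $D(Y,z)$ are independent. Each of them equals the
minimum over $[0,K]$ or $[-K,0]$ for some integer $K$, and on these intervals the
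law of $Y(t)-zt$ is equivalent to the Wiener measure. Hence the infima have no
atoms, and $D(Y,z)\neq0$ almost surely. The first claim now follows from
\eqref{switch}. Time reversal preserves the law of $Y$ and turns $D(Y,z)$ into
$-D(Y,-z)$, so $Z$ is symmetric.

Let $\tau=\sup\{v>0:S(v)\le v^{-1/2}\}$. By scaling, $1/\tau$ has the law of
$\xi^{\alpha\beta}$. Since $S\le\tau^{-1/2}$ on $(-\infty,\tau)$, the choice
$v=\tau$ in \eqref{slope} gives
\[
Z\le\tau^{-1/2}+\sup_{s\ge\tau}\frac{W(\tau)-W(\tau-s)}{s}.
\]
Given $S$, time inversion and the reflection principle show that the right side
is distributed as $\tau^{-1/2}(1+|G|)$, with $G$ standard normal. By symmetry,
$d_\alpha\le2E(1+|G|)^2E\xi^{\alpha\beta}\le8E\xi^{\alpha\beta}$, and
\eqref{stable} gives the stated bound.

Clearly $c_\alpha\le d_\alpha$. Suppose that equality holds, that is,
$E[Z\mid Y^\circ]=0$. Let $Z_1$ be the left derivative at $1$ of the convex
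minorant of $Y$. The path $Y'(t)=Y(1+t)-Y(1)-tS(1)$ has the law of $Y$, and
$\slope(Y')=Z_1-S(1)$. Since $Y'^\circ$ and $Y^\circ$ determine each other, also
$E[Z_1-S(1)\mid Y^\circ]=0$. The event $\{Z_1=Z\}$ is determined by $Y^\circ$.
Integrating the two identities over it and subtracting, we get
$E[S(1);Z_1=Z]=0$, and thus $P(Z_1=Z)=0$.

On the other hand, let $\chi$ be a smooth function that equals $1$ on $[0,1]$ and
vanishes outside $(-1,2)$. The law of $Y+k(\chi-1)$ is equivalent to that of $Y$
by the Cameron--Martin theorem. For large $k$, there is a positive probability
that on $[0,1]$ this path lies strictly above its chord between $-1$ and $2$. Its
convex minorant is then affine in a neighborhood of $[0,1]$. Hence $P(Z_1=Z)>0$,
a contradiction.
\end{proof}

Call a measurable functional $\Phi$ \emph{equivariant} if
$\Phi(y+\theta\,\id)=\Phi(y)+\theta$ for all real $\theta$, where $\id(t)=t$. The
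functional $\slope$ is equivariant, and all others have the form
$\slope(y)-g(y^\circ)$. Thus $c_\alpha$ is the minimum of $E\Phi(Y)^2$, and $Z_*$
is the error of a Pitman estimator \cite{Pitman:1939}. We also need a variable
signal-to-noise ratio $q>0$, and put $Y_q(t)=\int_0^tS+q^{-1/2}W(t)$. For
$\kappa=q^{-\beta/2}$ and $\ell=\kappa^\alpha$, the pair $(S,Y_q)$ has the law of
$(\kappa S(\cdot/\ell),\kappa\ell\,Y(\cdot/\ell))$. Therefore
\begin{equation}
\label{Pitman}
\min_{\Phi\ \mathrm{equivariant}}E\,\Phi(Y_q)^2=c_\alpha q^{-\beta}.
\end{equation}

We compare this with the error of an observer who knows the signal at both ends
of an interval. Write $\mmse(X\mid U)=E\Var(X\mid U)\in[0,\infty]$. This equals
$\frac12E(X'-X'')^2$, where $X'$ and $X''$ are drawn independently from the
conditional law of $X$ given $U$. The \emph{pinned error} is
\begin{equation}
m_q(u,v)=\mmse\big(S(u)\bigm|S(u+v),\,Y_q|_{[0,u+v]}\big),\qquad u,v>0 .
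\end{equation}
Our tool is the identity of Guo, Shamai and Verd\'u \cite[section III]{Guo:2005}.
If a process $X$ is independent of $W$, with $\int_0^LEX(t)^2\intd t<\infty$, and
if $U_q(t)=\int_0^tX+q^{-1/2}W(t)$ on $[0,L]$, then the mutual information
satisfies
\begin{equation}
\label{GSV}
I(X;U_1)=\frac12\int_0^1\!\!\int_0^L\mmse(X(t)\mid U_q)\intd t\intd q .
\end{equation}
The argument below is modeled on the way in which a differentiable free energy is
used to rule out dependence on boundary conditions in spin systems
\cite{Lebowitz:1972}.

\begin{lemma}
\label{pinning}
For each $q>0$, the error $m_q(K,K)$ increases to $c_\alpha q^{-\beta}$ as
$K\to\infty$. Moreover, $c_\alpha>0$ and \eqref{rate} holds.
\end{lemma}

\begin{proof}
Revealing $S$ on an initial and a final piece of the interval can only reduce the
error. By the independence of increments, what remains is the pinned problem on
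a shorter interval. Hence $m_q$ is non-decreasing in both arguments. By scaling,
its supremum is $m_*q^{-\beta}$ for some $m_*\in[0,\infty]$. Given $S(2)$ and
$Y|_{[0,2]}$, the variable $S(1)$ has a density by Bayes' formula, so
$m_*\ge m_1(1,1)>0$.

If $\Phi$ is equivariant, then $\Phi(Y-S(-K)\,\id)$ estimates $S(0)-S(-K)$ with
error $\Phi(Y)$. This estimator is a function of the pinned data on $[-K,K]$ and
of the increments of $S$ and $W$ outside $[-K,K]$, which are independent of those
inside. Thus $m_1(K,K)\le E\Phi(Y)^2$, and $m_*\le c_\alpha$. For the converse,
we bound $J(L)$ from both sides.

\emph{Upper bound.} By the chain rule and the data processing inequality,
\begin{align*}
J(L)&=I\big(S(L+1);Y|_{[0,L]}\big)+I\big(S;Y|_{[0,L]}\bigm|S(L+1)\big)\\
&\le I\big(S(L+1);S(L)\big)+I\big(S;Y|_{[0,L+1]}\bigm|S(L+1)\big).
\end{align*}
The differential entropy of $\xi$ is finite, because its density is bounded and
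$E\log(1+\xi)<\infty$. The first term is the difference between the entropies of
$(L+1)^{1/\alpha}\xi$ and $\xi$, which is $\alpha^{-1}\log(L+1)$. Given $S(L+1)$,
the signal is bounded on $[0,L+1]$, so that \eqref{GSV} applies to the second
term. It equals
\[
\frac12\int_0^1\!\!\int_0^{L+1}m_q(t,L+1-t)\intd t\intd q
\le\frac{(L+1)m_*}{2(1-\beta)} .
\]
Since $\alpha\beta=2(1-\beta)$, we obtain
\begin{equation}
\label{Jupper}
\alpha\beta J(L)\le(L+1)m_*+\beta\log(L+1).
\end{equation}

\emph{Lower bound.} Let $X=S-L^{-1}\int_0^LS$ on $[0,L]$, and define $U_q$ as
above. The second moments of $X$ are infinite, but \eqref{GSV} still holds with
the sign $\ge$. To see this, consider the event $A_k=\{X(L)-X(0)\le k\}$, on which
$|X|\le k$. The chain rule and \eqref{GSV} give
\[
I(X;U_1)\ge P(A_k)I(X;U_1\mid A_k)
=\frac12\int_0^1\!\!\int_0^L
E\big[P(A_k\mid U_q)\Var(X(t)\mid U_q,A_k)\big]\intd t\intd q .
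\]
Squaring the factor $P(A_k\mid U_q)$ decreases the integrand to
$\frac12E[(X'(t)-X''(t))^2;X',X''\in A_k]$. This increases to
$\mmse(X(t)\mid U_q)$ as $k\to\infty$, and the claim follows.

The path $U_q$ carries the same information as the pair formed by $W(L)$ and the
bridge
\[
B_q(t)=U_q(t)-\frac tLU_q(L)=Y_q(t)-\frac tLY_q(L),\qquad 0\le t\le L .
\]
As $W(L)$ is independent of $(S,B_q)$, we have $I(X;U_1)=I(X;B_1)\le J(L)$ and
$\mmse(X(t)\mid U_q)=\mmse(X(t)\mid B_q)$. If the last quantity is finite,
estimate $S(t)$ by $Y_q(L)/L+E[X(t)\mid B_q]$. By the same independence, the mean
square error is $1/(qL)+\mmse(X(t)\mid B_q)$. The error is an equivariant
functional of the path $s\mapsto Y_q(t+s)-Y_q(t)-sS(t)$, which has the law of
$Y_q$. So by \eqref{Pitman}, in all cases,
\[
\mmse(X(t)\mid U_q)\ge c_\alpha q^{-\beta}-\frac1{qL}.
\]
Integrating over $0\le t\le L$ and $L^{-1/(1-\beta)}\le q\le1$, we find
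\begin{equation}
\label{Jlower}
\alpha\beta J(L)\ge(L-1)c_\alpha-\log L .
\end{equation}
Letting $L\to\infty$ in \eqref{Jupper} and \eqref{Jlower} shows that
$c_\alpha\le m_*$. Hence $c_\alpha=m_*$, and all the claims follow.
\end{proof}

\subsection{Maximum likelihood estimator}

We return to the marker data. From now on, $C$ denotes constants that do not
depend on $\gamma$ and are locally bounded as functions of $\alpha\in(0,1)$.

Fix a point of $[0,1]$ and a direction. Let $M(s)$ be the number of markers
within distance $s$ of the point in that direction, minus its conditional mean
given $R$. Since $\phi\le\gamma\sigma_+$ and $\e^\theta-1-\theta\le\theta^2$ for
$|\theta|\le1$, the process $\exp(\theta M(s)-\theta^2\gamma\sigma_+s)$ is a
supermartingale given $R$. The maximal inequality with
$\theta=\pm\Delta\delta/(2\sigma_+)$ yields, for $0<\delta\le1$,
\begin{equation}
\label{maximal}
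P\left(\sup_{s\ge w}\frac{|M(s)|}{s}>\gamma\Delta\delta\right)
\le2\e^{-k_0\gamma\delta^2w},\qquad k_0=\frac{\Delta^2}{4\sigma_+}.
\end{equation}
Combining such an inequality with the max-min formula is a standard device in
monotone regression \cite{Zhang:2002}. Here we must also account for a large jump
of $F$ close to the point of estimation, and for this reason we let the window
shrink with the size of the deviation.

\begin{lemma}
\label{tail}
For $h\le x\le1-h$ and $z\ge1$,
\[
P\big(|\hat F_\ML(x)-F(x)|>2\epsilon z\big)\le Cz^{-2-\alpha/2}.
\]
In particular, the variables $(\hat F_\ML(x)-F(x))^2/\epsilon^2$ are uniformly
integrable.
\end{lemma}

\begin{proof}
Put $\delta=\epsilon z$ and $w=hz^{-2+\alpha/2}\le h\le\frac12$. We may assume
$\delta\le1$. The choice $v=x+w$ shows that the bracket in \eqref{MLE} is at most
$\phi(x+w)+\sup_{s\ge w}|M(s)|/s$, where $M$ runs to the left from $x+w$. The
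choice $u=x-w$ shows that it is at least $\phi(x-w)-\sup_{s\ge w}|M'(s)|/s$, where
$M'$ runs to the right from $x-w$. The truncation at $\phi_\pm$ does not increase
the error. By \eqref{maximal}, the probability in question is therefore at most
\[
4\e^{-k_0z^{\alpha/2}}+2P(F(w)>\delta).
\]
Now $F(w)\le(w/(1-w))^{1/\alpha}\xi/\xi'$ with independent copies $\xi,\xi'$ of
$R(1)$. Hence \eqref{stable} gives
$P(F(w)>\delta)\le4w\delta^{-\alpha}E\xi^{-\alpha}=Cz^{-2-\alpha/2}$.
\end{proof}

The magnified data around $x$ are
\begin{equation}
Y_\gamma^x(t)=\frac{N(x+ht)-N(x)-\phi(x)ht}{\gamma\Delta h\epsilon}.
\end{equation}
We continue $N$ as a constant on each side of $[0,1]$, but in
$\slope(Y^x_\gamma)$ and $D(Y^x_\gamma,z)$ only times with $x+ht\in[0,1]$ are
used. Then $\hat F_\ML(x)$ is the truncation of
$F(x)+\epsilon\slope(Y_\gamma^x)$ to $[0,1]$. For later use, we allow the
disorder strength to vary with $\gamma$.

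\begin{lemma}
\label{limit}
Let $\gamma\to\infty$ along a sequence, let the medium have index
$\alpha_\gamma\to\alpha\in(0,1)$, and compute $h$ and $\epsilon$ from
$\alpha_\gamma$. Then, jointly for $x=a,b$,
\[
\left(T,\ \lambda(x),\ Y^x_\gamma,\ \frac{\hat F_\ML(x)-F(x)}{\epsilon}\right)
\to\Big(T,\ \lambda(x),\ \kappa_x\ell_xY^x(\cdot/\ell_x),\ \kappa_xZ^x\Big)
\]
in distribution, with locally uniform convergence of paths. On the right, the
index is $\alpha$, the paths $Y^a$ and $Y^b$ are copies of $Y$ independent of
each other and of $R$, and $Z^x=\slope(Y^x)$.
\end{lemma}

\begin{proof}
Fix $K$, and let $S^x_\gamma(t)=(R(x+ht)-R(x))/\epsilon$. On $[-K,K]$ and for
large $\gamma$, these are independent two-sided stable subordinators. Deleting
the increments of $R$ in the two windows changes $T$, $R(a)$ and $R(b)$ by
amounts that vanish in probability, and it makes them independent of the windows.
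Thus $(T,\lambda(a),\lambda(b))$, $S_\gamma^a$ and $S^b_\gamma$ converge jointly
to independent limits, the processes in the Skorokhod topology. By a time change,
on $[-K,K]$ we can write
\begin{equation}
\label{decomposition}
Y^x_\gamma(t)=\frac1T\int_0^tS^x_\gamma(s)\intd s
+\frac1\Delta\,\Pi^x_\gamma\left(\int_0^t\lambda(x+hs)\intd s\right).
\end{equation}
Here $\Pi^a_\gamma$ and $\Pi^b_\gamma$ are two-sided compensated Poisson processes
with jump size $\epsilon$ and rate $\epsilon^{-2}$, independent of each other and
of $R$. By Donsker's theorem, $Y_\gamma^x$ converges, jointly with the other
variables, to
\[
T^{-1}\int_0^tS^x(s)\intd s+\Delta^{-1}\sqrt{\lambda(x)}\,W^x(t).
\]
Since $\kappa_x\ell_x^{-1/\alpha}=1/T$ and $\kappa_x^2\ell_x=\lambda(x)/\Delta^2$,
this limit is $y^x=\kappa_x\ell_xY^x(\cdot/\ell_x)$ with $Y^x$ as stated. Note
that $\slope(y^x)=\kappa_xZ^x$.

It remains to pass to the limit in $\slope$. We use the monotonicity of
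$S^x_\gamma$ and \eqref{maximal} with $\delta=\epsilon$, $w=Kh$. Outside an event
of probability at most $4\e^{-k_0K}$,
\[
Y^x_\gamma(t)\ge|t|\left(
\frac{S^x_\gamma(K/2)\wedge|S^x_\gamma(-K/2)|}{2T}-1\right)
\qquad\text{for all }|t|\ge K\text{ with }x+ht\in[0,1].
\]
The bracket tends to infinity in probability as first $\gamma\to\infty$ and then
$K\to\infty$. Both infima in $D(Y_\gamma^x,z)$ are non-positive. In this limit
they can therefore be restricted to $|t|\le K$ with probability tending to one,
and the same is true for $y^x$. In a Skorokhod representation of the convergence
above, it follows that $D(Y^x_\gamma,z)\to D(y^x,z)$ in probability for each $z$.
The argument of lemma \ref{Zlemma} shows that, almost surely, $D(y^x,z)$ is
positive for rational $z<\slope(y^x)$ and negative for rational $z>\slope(y^x)$.
By \eqref{switch}, $\slope(Y_\gamma^x)\to\slope(y^x)$ in probability. Finally,
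$0<F(x)<1$ almost surely in the limit, so that the truncation is inactive with
probability tending to one.
\end{proof}

Lemma \ref{limit} gives the limit law in part (ii) of the theorem, and lemma
\ref{tail} gives the convergence of second moments. As $EZ=0$, the limit is
$E(\kappa_bZ^b-\kappa_aZ^a)^2=d_\alpha[Q(a)+Q(b)]$. This proves (ii).

\subsection{Lower bound for arbitrary estimators}

Weak convergence of the data gives no lower bound on the optimal error, because
an estimator could use fine details of the marker positions. We therefore work
with likelihood ratios, in the spirit of Le Cam's convergence of experiments
\cite{LeCam.book}.

\begin{lemma}
\label{Gauss}
Let $X$ be a random non-decreasing function on $[0,L]$, with values between zero
and a deterministic constant. Given $X$, let $N_j$ be a Poisson process of
intensity $\mu_j+\sqrt{\mu_jq_j}\,X$, where $\mu_j\to\infty$ and $q_j\to q>0$.
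With $U_q$ as in \eqref{GSV}, for each $t$,
\[
\liminf_{j\to\infty}\,\mmse(X(t)\mid N_j)\ge\mmse(X(t)\mid U_q).
\]
\end{lemma}

\begin{proof}
Relative to the constant intensity $\mu_j$, the likelihood of a profile $f$ is
given by
\[
\log\mathcal L_j(f)=\int\log\Big(1+\sqrt{q_j/\mu_j}\,f\Big)\intd N_j
-\sqrt{\mu_jq_j}\int f .
\]
Condition on $X$ and take finitely many bounded profiles. Expanding the logarithm,
we see that the means tend to $q\int fX-\frac q2\int f^2$, the covariances tend to
$q\int f_1f_2$, and the higher cumulants tend to zero. The log-likelihoods thus
converge jointly in distribution to
$\log\mathcal L(f)=q\int f\intd U_q-\frac q2\int f^2$.

Let $X_0=X$, and let $X_1,\dots,X_k$ be further independent copies. Show the
observer these $k+1$ profiles in a uniformly random order. This can only reduce
the error, so that by Bayes' formula
\[
\mmse(X(t)\mid N_j)\ge
E\left(X_0(t)-\frac{\sum_{i=0}^kX_i(t)\mathcal L_j(X_i)}
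{\sum_{i=0}^k\mathcal L_j(X_i)}\right)^2 .
\]
Given the profiles, the integrand is a bounded continuous function of the
log-likelihoods. As $j\to\infty$, the right side therefore converges to the same
expression with $\mathcal L$ in place of $\mathcal L_j$. Now let $k\to\infty$.
Given $(X_0,U_q)$, the variables $\mathcal L(X_i)$, $i\ge1$, are independent and
identically distributed, and an integration by parts shows that they are bounded.
By the law of large numbers and Bayes' formula, the ratio tends to
$E[X(t)\mid U_q]$. Bounded convergence completes the proof.
\end{proof}

Fix $K$, take $\gamma$ large, and reveal $R$ outside the two windows
$(x-Kh,x+Kh)$, $x=a,b$. In particular, $T$ is revealed. The processes
\[
X^x(t)=\frac{R(x-Kh+ht)-R(x-Kh)}{\epsilon},\qquad 0\le t\le2K,
\]
are then independent stable bridges with known endpoints $X^x(2K)$, and
$F(x)=F(x-Kh)+\epsilon X^x(K)/T$. The markers outside the windows carry no further
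information. In the time scale $t$, the markers in the window around $x$ have
intensity $\mu^x_\gamma+(\mu^x_\gamma q^x_\gamma)^{1/2}X^x$, where
\[
\mu^x_\gamma=\frac{\lambda(x-Kh)}{\epsilon^2},\qquad
q^x_\gamma=\frac{\Delta^2}{T^2\lambda(x-Kh)} .
\]
Let $v(\mu,q,s)$ be the minimum mean square error for the midpoint of a bridge
with endpoint $s$, given such data. The two windows are conditionally independent,
and so
\begin{equation}
\label{genie}
\epsilon^{-2}E(\hat r-r)^2\ge
\sum_{x=a,b}E\big[T^{-2}v\big(\mu^x_\gamma,q^x_\gamma,X^x(2K)\big)\big].
\end{equation}
In each term, we realize the variables for all $\gamma$ on one probability space
by setting
\[
R(x-Kh)=(x-Kh)^{1/\alpha}\xi_1,\quad X^x(2K)=(2K)^{1/\alpha}\xi_2,\quad
T-R(x+Kh)=(1-x-Kh)^{1/\alpha}\xi_3,
\]
with independent copies $\xi_i$ of $\xi$. The endpoint of the bridge no longer
depends on $\gamma$. The pair $(T,\lambda(x-Kh))$ converges almost surely to a copy
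of $(T,\lambda(x))$ that is independent of the endpoint, and $\lambda(x)>0$ even
if $\sigma_-=0$. By lemma \ref{Gauss} and Fatou's lemma, the lower limit of the
term is at least $E[T^{-2}m_{q^x}(K,K)]$, with $q^x=\Delta^2/(T^2\lambda(x))$. By
lemma \ref{pinning}, this increases to $c_\alpha E[T^{-2}(q^x)^{-\beta}]=c_\alpha Q(x)$
as $K\to\infty$. We have proved that
\begin{equation}
\label{lower}
\liminf_{\gamma\to\infty}\gamma^\beta E(\hat r-r)^2\ge c_\alpha[Q(a)+Q(b)].
\end{equation}

\subsection{Estimation at unknown disorder strength}

To attain the bound \eqref{lower}, we subtract from the ML estimator an
approximation of $\epsilon\kappa_xE[Z\mid Y^\circ]$. The required values of
$\alpha$ and $T$ can be read from the same snapshot. Until the last step, limits
are taken along sequences $\alpha_\gamma\to\alpha$ as in lemma \ref{limit}. We use
the elementary fact that if $f_\gamma(\alpha_\gamma)\to f(\alpha)$ along all such
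sequences, then $f$ is continuous and $f_\gamma\to f$ locally uniformly.

\emph{Estimating the scales.} Divide $[0,1]$ into $2\nu$ equal cells, with
$\nu=\lceil\log^6\gamma\rceil$. Let $p_j$ and $\hat p_j$ be the increments of $F$
and $\hat F_\ML$ over cell $j$. On the observable event
$A=\{\min_j\hat p_j\ge\gamma^{-1/20}\}$, define
\begin{equation}
\label{alphahat}
\hat\alpha=\frac1\nu\sum_{j=1}^{\nu}
\frac{4\hat p_{2j-1}\hat p_{2j}}{(\hat p_{2j-1}+\hat p_{2j})^2}\in(0,1],
\qquad
\hat T=\frac{(2\nu)^{-1-1/\hat\alpha}}{\Gamma(1+1/\hat\alpha)}
\sum_{j=1}^{2\nu}\frac1{\hat p_j}.
\end{equation}
Let $\hat\epsilon,\hat h,\hat\kappa_x,\hat\ell_x$ be obtained by substituting
$\hat\alpha$, $\hat T$ and $\hat\phi_\ML(x)/\gamma$ for $\alpha$, $T$ and
$\lambda(x)$ in their definitions. They are positive on $A$ once $1/(2\nu)<a$.

We have $p_j=(2\nu)^{-1/\alpha_\gamma}\xi_j/T$ with independent copies $\xi_j$ of
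$\xi$. With $p_j$ in place of $\hat p_j$, the terms of the first sum in
\eqref{alphahat} are therefore independent copies of $4F(\frac12)(1-F(\frac12))$.
They lie in $[0,1]$, and their mean is $\alpha_\gamma$, because $EF(x)=x$ and
$\Var F(x)=(1-\alpha_\gamma)x(1-x)$ \cite{Pulkkinen:2009}. Let $B$ be the event
that their average is within $\log^{-2}\gamma$ of $\alpha_\gamma$ and that
$|\hat F_\ML-F|\le\gamma^{-1/10}$ at all cell boundaries. Hoeffding's inequality,
lemma \ref{tail} and the bound $\epsilon^2\le\gamma^{-2/3}$ give
\begin{equation}
\label{bad}
P(B^c)\le2\e^{-2\log^2\gamma}+C\nu\gamma^{-2/3+1/5}=o(\gamma^{-1/3}).
\end{equation}
By \eqref{stable} and Chebyshev's inequality,
\begin{equation}
\label{LLN}
\frac{(2\nu)^{-1-1/\alpha_\gamma}}{T}\sum_{j=1}^{2\nu}\frac1{p_j}
=\frac1{2\nu}\sum_{j=1}^{2\nu}\frac1{\xi_j}\to\Gamma(1+1/\alpha)
\quad\text{in probability}.
\end{equation}
In particular, $\min_jp_j\ge2\gamma^{-1/20}$ with probability tending to one, and
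so $P(A\cap B)\to1$. On $A\cap B$ we have $p_j/\hat p_j=1+O(\gamma^{-1/20})$
uniformly in $j$, and hence $|\hat\alpha-\alpha_\gamma|\le2\log^{-2}\gamma$ for
large $\gamma$. Thus $\hat\epsilon/\epsilon$ and $\hat h/h$ tend to one uniformly
on $A\cap B$. By \eqref{LLN} and lemma \ref{tail}, the ratios $\hat T/T$,
$\hat\kappa_x/\kappa_x$ and $\hat\ell_x/\ell_x$ tend to one in probability. On
$A\setminus B$ we still have $(\hat\epsilon/\epsilon)^2\le\gamma^{1/3}$, so that
\eqref{bad} implies
\begin{equation}
\label{UI}
1_A\,(\hat\epsilon/\epsilon)^2\quad\text{is uniformly integrable.}
\end{equation}

\emph{Approximating the local correction.} Enumerate as
$\varphi_1,\varphi_2,\dots$ the sines and cosines of the finite sums
$\sum_is_iy(t_i)$ with rational $s_i,t_i$. By the uniqueness of Fourier
transforms, their span is dense in $L_2$ of every probability measure on
continuous paths. For $k\ge3$ and $\alpha\in[1/k,1-1/k]$, let
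$g_k(\alpha,\cdot)=\sum_{i\le k}\theta_i\varphi_i$, where $\theta$ is the unique
minimizer of
\[
E_\alpha\Big(Z-\sum_{i\le k}\theta_i\varphi_i(Y^\circ)\Big)^2
+\frac1k\sum_{i\le k}\theta_i^2 .
\]
For other $\alpha\in(0,1]$, use the nearest endpoint of this interval. By the fact
quoted above, the limit law in lemma \ref{limit} depends continuously on $\alpha$.
Undoing the scaling, we see that so does the law of $(Y,Z)$. Since $d_\alpha$ is
locally bounded, the moments $E_\alpha\varphi_i(Y^\circ)\varphi_j(Y^\circ)$ and
$E_\alpha Z\varphi_i(Y^\circ)$, which determine $\theta$, are continuous in
$\alpha$. Hence each $g_k$ is bounded and jointly continuous. Comparison with
fixed finite linear combinations shows that
$E_\alpha(Z-g_k(\alpha,Y^\circ))^2\to c_\alpha$. Equivalently,
\begin{equation}
\label{gk}
g_k(\alpha,Y^\circ)\to E_\alpha[Z\mid Y^\circ]
\quad\text{in }L_2\text{, for each }\alpha\in(0,1).
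\end{equation}

\emph{The estimator.} On $A$, form the observable path
\[
V_x(t)=\frac{N(x+\hat h\hat\ell_xt)-N(x)-t\,[N(x+\hat h\hat\ell_x)-N(x)]}
{\gamma\Delta\,\hat h\hat\ell_x\,\hat\epsilon\hat\kappa_x},
\]
and set
\begin{equation}
\tilde F_k(x)=\hat F_\ML(x)
-1_A\,\hat\epsilon\,(\hat\kappa_x\wedge k)\,g_k(\hat\alpha,V_x),
\qquad\tilde r_k=\tilde F_k(b)-\tilde F_k(a).
\end{equation}
With $\ell'=\hat h\hat\ell_x/h$ and $\kappa'=\hat\epsilon\hat\kappa_x/\epsilon$, we
have $V_x(t)=[Y^x_\gamma(\ell't)-tY^x_\gamma(\ell')]/(\ell'\kappa')$. So $V_x$
converges to $Y^{x\circ}$, jointly with the variables of lemma \ref{limit}.
Therefore $(\tilde r_k-r)/\epsilon$ converges in distribution to
$\zeta^b_k-\zeta^a_k$, where
\[
\zeta_k^x=\kappa_xZ^x-(\kappa_x\wedge k)\,g_k(\alpha,Y^{x\circ}).
\]
Lemma \ref{tail} and \eqref{UI} give the convergence of second moments. As the
sequence $\alpha_\gamma$ was arbitrary,
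\begin{equation}
\label{Rk}
\gamma^\beta E(\tilde r_k-r)^2\to\mathcal R_k(\alpha):=E(\zeta_k^b-\zeta_k^a)^2
\quad\text{locally uniformly in }\alpha\in(0,1).
\end{equation}
By \eqref{gk} and the independence of $\kappa_x$ and $Y^x$, we have
$\zeta_k^x\to\kappa_xZ_*^x$ in $L_2$ as $k\to\infty$. Since $EZ_*=0$, it follows
that $\mathcal R_k(\alpha)\to c_\alpha[Q(a)+Q(b)]$.

Choose $\gamma_k\uparrow\infty$ such that the two sides of \eqref{Rk} differ by at
most $1/k$ for all $\gamma\ge\gamma_k$ and $\alpha\in[1/k,1-1/k]$. Use
$\tilde r_k$ when $\gamma_k\le\gamma<\gamma_{k+1}$. This estimator does not depend
on $\alpha$ and has the limit \eqref{optimal} for every $\alpha$, which proves
(iii). The MMSE estimator does at least as well, and together with \eqref{lower}
this proves \eqref{optimal}.

Finally, $\hat r$ is an orthogonal projection of $r$, and so
\[
\gamma^\beta E(\tilde r_k-\hat r)^2
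=\gamma^\beta E(\tilde r_k-r)^2-\gamma^\beta E(\hat r-r)^2
\to\mathcal R_k(\alpha)-c_\alpha[Q(a)+Q(b)].
\]
The right side vanishes as $k\to\infty$. Hence $(\hat r-r)/\epsilon$ converges in
distribution to $\lim_k(\zeta^b_k-\zeta_k^a)=\kappa_bZ_*^b-\kappa_aZ_*^a$. The
proof of theorem \ref{main} is complete.

\subsection{Optimal estimator at finite marker densities}

For markers at $x_1,\dots,x_n$, Bayes' formula reads \cite{Pulkkinen:2009}
\begin{equation}
\label{Bayes}
\hat\phi(x)=\frac{\mathcal M(x,x_1,\dots,x_n)}{\mathcal M(x_1,\dots,x_n)},
\qquad
\mathcal M(y_1,\dots,y_n)=E\,\e^{-\Lambda}\prod_{i=1}^n\phi(y_i),
\end{equation}
where $\Lambda=\int_0^1\phi(y)\intd y$. We reduce $\mathcal M$ to a single
integral. The normalization by $T$ is removed with a generalized Stieltjes
transform, a known technique for linear functionals of normalized stable
processes \cite{James:2008}. For monotone hazard rates, where no normalization is
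present, a related finite expansion of the Bayes estimator was given by Ho
\cite{Ho:2006}.

The function $\mathcal M$ is symmetric, so let $0=y_0\le y_1\le\dots\le y_n\le1$.
Put $f(s)=\phi_+-\gamma\Delta s$. For $\operatorname{Re}z=1$, define with
principal powers
\[
\Psi(z)=\int_0^1(z+f(s))^\alpha\intd s,\qquad
\omega_{jm}(z)=\left|\binom\alpha m\right|(\gamma\Delta)^m
\int_{y_{j-1}}^{y_j}(z+f(s))^{\alpha-m}\intd s .
\]
These integrals are elementary, because $f$ is affine. Define polynomials in two
variables $u,w$ by $P_{n+1}=1$ and
\begin{equation}
\label{recursion}
P_j=\exp\Big(w\sum_{m\ge1}\omega_{jm}(z)\,\partial_u^m\Big)\,[uP_{j+1}],
\qquad j=n,\dots,1 .
\end{equation}
The series terminate, and the total degree grows by at most one at each step. We
can thus write $P_1|_{u=\phi_-}=\sum_{k=0}^n\pi_k(z)w^k$, where $\pi_0=\phi_-^n$.
For each $z$, the number of arithmetic operations needed to compute the $\pi_k$ is
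polynomial in $n$.

\begin{theorem}
For $0<\alpha<1$ and $0\le\phi_-<\phi_+$,
\begin{equation}
\mathcal M(y_1,\dots,y_n)=\lim_{K\to\infty}\frac1{2\pi\mathrm i\,\alpha}
\int_{1-\mathrm iK}^{1+\mathrm iK}\e^z
\left(\pi_0\frac{\Psi'(z)}{\Psi(z)}
+\sum_{k=1}^n\frac{(k-1)!\,\pi_k(z)}{\Psi(z)^k}\right)\intd z .
\end{equation}
\end{theorem}

\begin{proof}
Note that $\Lambda=\int f\intd F$, so that $T(z+\Lambda)=\int(z+f)\intd R$. For a
bounded function $g$ with positive real part,
$E\exp(-\int g\intd R)=\exp(-\int g^\alpha)$. Let $t>0$, $w=t^\alpha$,
$I_j=(y_{j-1},y_j]$ and $X_j=t\gamma\Delta(R(y_j)-R(y_{j-1}))$. For small
$\theta$, the binomial series gives
\[
E\exp\Big(\theta X_j-t\int_{I_j}(z+f)\intd R\Big)
=\exp\Big(-w\int_{I_j}(z+f)^\alpha+w\sum_{m\ge1}\omega_{jm}\theta^m\Big).
\]
Comparing powers of $\theta$, we find for every polynomial $p$ that
\[
E\,p(u+X_j)\,\e^{-t\int_{I_j}(z+f)\intd R}
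=\e^{-w\int_{I_j}(z+f)^\alpha}
\exp\Big(w\sum_{m\ge1}\omega_{jm}\partial_u^m\Big)p(u).
\]
Integrating out the independent increments of $R$ from right to left then yields
\begin{equation}
\label{tilted}
E\,\e^{-tT(z+\Lambda)}\prod_{i=1}^n\big(\phi_-+t\gamma\Delta R(y_i)\big)
=\e^{-w\Psi(z)}\sum_{k=0}^n\pi_k(z)w^k .
\end{equation}

Let $\eta_m$ be the coefficient of $s^m$ in $\prod_i(\phi_-+s\gamma\Delta F(y_i))$.
These variables are bounded, $\eta_0=\pi_0$, and $\sum_m\eta_m=\prod_i\phi(y_i)$.
The product in \eqref{tilted} equals $\sum_m\eta_m(tT)^m$. The terms $m=0$ and
$k=0$ on the two sides agree. We cancel them and integrate against
$\mathrm dt/t=\mathrm dw/(\alpha w)$. The integrals converge absolutely, as
$\operatorname{Re}(z+\Lambda)\ge1$ and $\operatorname{Re}\Psi>0$, and we get
\[
E\sum_{m=1}^n\frac{(m-1)!\,\eta_m}{(z+\Lambda)^m}
=\frac1\alpha\sum_{k=1}^n\frac{(k-1)!\,\pi_k}{\Psi^k}.
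\]
Differentiating $E\e^{-tT(z+\Lambda)}=\e^{-w\Psi}$ in $z$ and integrating in the
same way gives $E(z+\Lambda)^{-1}=\Psi'/(\alpha\Psi)$. The theorem now follows
from the Laplace inversion formula
\[
\lim_{K\to\infty}\frac1{2\pi\mathrm i}\int_{1-\mathrm iK}^{1+\mathrm iK}
\frac{(m-1)!\,\e^z}{(z+\Lambda)^m}\intd z=\e^{-\Lambda},\qquad m\ge1,
\]
which holds uniformly for $0\le\Lambda\le\phi_+$.
\end{proof}

\section{Discussion}

We have determined the asymptotically smallest mean square error with which the
relative resistance of an interior interval can be recovered from a marker
snapshot. In linear estimation, the disorder strength affects only the amplitude
of the error. In optimal estimation it sets the exponent, which runs from $2/3$
to the parametric value $1$ as $\alpha$ decreases from one to zero. The ML
estimator finds this exponent by itself, which accounts for the fast convergence
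seen in the simulations of \cite{Pulkkinen:2009}. Its asymptotic efficiency
$c_\alpha/d_\alpha$ is strictly between zero and one, and it depends neither on
the interval nor on the reservoirs.

The amplitude $Q(x)$ shows where the global structure of the steady state enters.
The noise level is set by the local density $\lambda(x)$, but the size of the
small jumps is set by the total resistance $T$. A large bottleneck far away thus
flattens the profile near $x$ and changes the accuracy that can be reached there.

Some questions remain open. We have no closed form for $c_\alpha$ or $d_\alpha$,
although \eqref{rate} determines $c_\alpha$ from a problem on an interval of
length $L$ up to an error of order $L^{-1}\log L$. The thresholds $\gamma_k$ in the
estimator for unknown $\alpha$ are shown to exist but are not made explicit.
Finally, as in \cite{Pulkkinen:2009}, the macroscopic limit of the medium is taken
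before the limit of high marker density. We have not treated the regime in which
the window $h$ contains only a few microscopic cells.

\end{document}
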